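\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\AV}{\operatorname{AV}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbb{I}}

\title[Sharp Logarithmic Sobolev Constants for Zero Range]{Sharp Logarithmic Sobolev Constants for Inhomogeneous Zero Range Processes with Linear or Sublinear Power Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the symmetric nearest neighbour zero range process with $r$ particles on a cube of side $N$ in $\Z^d$. The rates may depend on the site and need not be monotone. They are of order $k^\gamma$, $0<\gamma\le1$, and satisfy uniformly the corresponding versions of the usual Lipschitz and weak monotonicity conditions. We show that the logarithmic Sobolev constant is of order
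$N^2(1+r/N^d)^{1-\gamma}+r^{1-\gamma}\log N$.
At a fixed positive density it is therefore diffusive exactly when $\gamma>1-2/d$. In that range, and under an averaging condition met by periodic and ergodic environments, the constant divided by $N^2$ converges. The limit is the best constant in an entropy inequality for a nonlinear diffusion equation.
\end{abstract}

\maketitle

\section{Introduction}

A logarithmic Sobolev inequality measures how fast a reversible Markov process forgets its initial state. If the process has invariant measure $\nu$ and Dirichlet form $D$, its logarithmic Sobolev constant is the least $\CLS$ for which
\[
H(f|\nu):=\nu[f\log f]-\nu[f]\log\nu[f]\le \CLS\, D(\sqrt f)
\]
for every $f\ge0$. This constant controls hypercontractivity and the decay of entropy. It also dominates the least constant $C_{\mathrm{SG}}$ in the Poincar\'e inequality $\mathrm{Var}_\nu[g]\le C_{\mathrm{SG}}D(g)$, since
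\begin{equation}\label{gapLS}
2C_{\mathrm{SG}}\le \CLS ;
\end{equation}
see \cite{DS}. For a conservative particle system on a cube of side $N$, the basic question is how these constants compare with the hydrodynamic time $N^2$.

For the zero range process this question has mostly been studied for rates $c_x(k)$ which satisfy
\[
(LG)\quad \sup_{x,k}|c_x(k+1)-c_x(k)|<\infty,\qquad
(M)\quad \inf_{x,k}\{c_x(k+k_0)-c_x(k)\}>0
\]
for some $k_0$. When the rates do not depend on $x$, Landim, Sethuraman and Varadhan \cite{LSV} proved that $C_{\mathrm{SG}}\le CN^2$, and Dai Pra and Posta \cite{DPP1,DPP2} proved that $\CLS\le CN^2$. Jankowski \cite{J} extended both bounds to site dependent rates. Her logarithmic Sobolev inequality needs a third hypothesis, called (E), which is a local limit estimate in small volumes.

Later work on site dependent rates concerns mainly the case where all increments $c_x(k+1)-c_x(k)$ lie in a compact subset of $(0,\infty)$. Following \cite{CP,CDP}, Hermon and Salez \cite{HS2} proved for such rates a dimension free entropy dissipation inequality on the complete graph. Salez, Tikhomirov and Youssef \cite{STY} deduced a logarithmic Sobolev inequality on arbitrary graphs. For $r$ particles on a cube their bound is of order $N^2\log(rN)$. The rates $c(k)=k^\gamma$ with $0<\gamma<1$ violate (M). For these, Nagahata \cite{N} showed that $C_{\mathrm{SG}}\le CN^2(1+r/N^d)^{1-\gamma}$.

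In this article we improve the main theorem of \cite{J} in two directions. First, we allow any growth exponent $\gamma\in(0,1]$, under the natural analogues of (LG) and (M) and without (E). Theorem \ref{order} states that
\[
\CLS\asymp N^2\Big(1+\frac r{N^d}\Big)^{1-\gamma}+r^{1-\gamma}\log N
\]
for all $N\ge2$ and $r\ge1$. For $\gamma=1$ this is the order $N^2$ of \cite{J}. The second term comes from configurations with all particles on one site. At a fixed positive density it dominates precisely when $\gamma\le1-2/d$. This threshold is the critical exponent of the fast diffusion equation \cite{V}. For example, if $d=3$ and $c(k)=k^{1/3}$, then $\CLS$ is of order $N^2\log N$, although the spectral gap is diffusive.

Second, we find the constant in front of $N^2$. Suppose that $\gamma>1-2/d$, that $r/N^d\to\rho\in(0,\infty)$, and that the environment averages to a fugacity function $\Phi$. Theorem \ref{limit} states that
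\[
\frac{\CLS}{N^2}\longrightarrow
\sup_{\int u=\rho}\frac{\int I(u)}{\int|\nabla\sqrt{\Phi(u)}|^2},
\qquad I(u)=\int_\rho^u\log\frac{\Phi(s)}{\Phi(\rho)}\,ds ,
\]
where $u$ runs over density profiles on the unit cube. Along smooth positive solutions of $\partial_tu=\Delta\Phi(u)$ with Neumann conditions, the numerator decreases at four times the denominator. To our knowledge this limit is new even for homogeneous nonlinear rates satisfying (LG) and (M). It can exceed by an arbitrary factor the value obtained by linearising at $u\equiv\rho$.

Limits of the same type are known for diffusions. They were obtained by Chewi and Stromme \cite{CS} at low temperature in a fixed dimension, and by Delgadino, Gvalani and Rosenzweig \cite{DGR} for mean field Gibbs measures. Those results do not cover a lattice system with local conservative dynamics.

\section{Notation and Main Results}

We write $\mu[f]$ and $\mu[f;g]$ for means and covariances, and $\AV_B$ for the average over a finite set $B\subset\Z^d$. The cube $\{1,\dots,N\}^d$ is denoted by $\Lambda_N$.

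\medskip
\noindent\textbf{The process.}
For each $x\in\Z^d$ let $c_x:\{0,1,\dots\}\to[0,\infty)$ satisfy $c_x(0)=0$. Throughout the paper we assume that there are $\gamma\in(0,1]$, $a_1,a_2>0$ and an integer $k_0\geq1$ such that, for all $x$ and all $k\ge0$,
\begin{align*}
(LG_\gamma)\qquad& |c_x(k+1)-c_x(k)|\le a_1(k+1)^{\gamma-1},\\
(M_\gamma)\qquad& c_x(k+k_0)-c_x(k)\ge a_2(k+1)^{\gamma-1}
\quad\text{and}\quad c_x(k+1)\ge a_2 .
\end{align*}
Unless otherwise stated, $C$ denotes a positive constant which depends only on $d,\gamma,a_1,a_2,k_0$ and may change from line to line. We write $a\asymp b$ for $a/C\le b\le Ca$.

On a finite set $\Lambda$, a particle moves from $x$ to each neighbour $y\in\Lambda$ at rate $c_x(\eta_x)$, where $\eta_x$ is the number of particles at $x$. Put $c_x(k)!=c_x(1)\cdots c_x(k)$. With $r$ particles, the process is reversible for the canonical measure
\[
\nu_{\Lambda,r}(\eta)=\frac1{Z_\Lambda(r)}\prod_{x\in\Lambda}\frac1{c_x(\eta_x)!},
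\qquad \sum_x\eta_x=r .
\]
Let $\zeta_\Lambda(r)=Z_\Lambda(r-1)/Z_\Lambda(r)$ and $\zeta_\Lambda(0)=0$. If $\delta_x$ is the configuration with a single particle at $x$, then
\begin{equation}\label{shift}
c_x(\xi_x+1)\,\nu_{\Lambda,r}(\xi+\delta_x)=\zeta_\Lambda(r)\,\nu_{\Lambda,r-1}(\xi).
\end{equation}
For $v:\Lambda\to\mathbb R$, let $\cE_\Lambda(v)$ be the sum of $(v(x)-v(y))^2$ over unordered pairs of neighbours in $\Lambda$. Write $g_\xi(x)=g(\xi+\delta_x)$. By \eqref{shift}, the Dirichlet form is an average of one particle forms (compare \cite{HS1}):
\begin{equation}\label{dirichlet}
\begin{split}
D_{\Lambda,r}(g)&=\frac12\sum_{x\in\Lambda}\ \sum_{y\in\Lambda,\,y\sim x}
\nu_{\Lambda,r}\big[c_x(\eta_x)\{g(\eta-\delta_x+\delta_y)-g(\eta)\}^2\big]\\
&=\zeta_\Lambda(r)\,\nu_{\Lambda,r-1}[\cE_\Lambda(g_\xi)] .
\end{split}
\end{equation}
Let $\CLS(\Lambda,r)$ be the least constant such that
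$H(g^2|\nu_{\Lambda,r})\le\CLS(\Lambda,r)D_{\Lambda,r}(g)$ for all $g\ge0$.
It is $0$ if there is only one configuration.

\begin{thm}\label{order}
Assume $(LG_\gamma)$ and $(M_\gamma)$ with $0<\gamma\le1$. Then, for all $N\ge2$ and $r\ge1$,
\[
\CLS(\Lambda_N,r)\asymp N^2\Big(1+\frac r{N^d}\Big)^{1-\gamma}+r^{1-\gamma}\log N .
\]
In particular, if $r/N^d\to\rho\in(0,\infty)$, then $\CLS(\Lambda_N,r)$ is of order $N^2$ when $\gamma>1-2/d$, and of order $N^{d(1-\gamma)}\log N$ when $\gamma\le1-2/d$.
\end{thm}

\begin{rem}
For $\gamma=1$ our hypotheses amount to (LG), (M) and a uniform bound $c_x(k)\ge c_1k$ with $c_1>0$. The last bound is used throughout \cite{J}, where it is listed as a consequence of (LG) and (M). If $k_0>1$, those two conditions do not prevent $c_x(1)$ from being arbitrarily small. This is why $(M_\gamma)$ has its second half.
\end{rem}

\noindent\textbf{The limiting constant.}
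For $\varphi>0$, let $\mu_{x,\varphi}(k)=\varphi^k/(z_x(\varphi)\,c_x(k)!)$ be the grand canonical marginal, where $z_x(\varphi)$ normalises. Denote its mean by $\rho_x(\varphi)$ and its variance by $\sigma_x^2(\varphi)=\varphi\rho_x'(\varphi)$. Let $\varphi_\Lambda$ be the inverse of the function $\AV_{x\in\Lambda}\rho_x$. Our averaging condition is the following.

\medskip
\noindent (Hom)\quad There is a function $\bar\rho$ such that
$\AV_{x\in NO\cap\Z^d}\,\rho_x(\varphi)\to\bar\rho(\varphi)$ as $N\to\infty$,
for every $\varphi>0$ and every nonempty box $O=\prod_l(s_l,t_l]\subset(0,1]^d$.
\medskip

It holds for homogeneous and for periodic rates. By the ergodic theorem it holds almost surely for stationary ergodic rates. We shall see that $\bar\rho$ is an increasing $C^1$ diffeomorphism of $(0,\infty)$. Let $\Phi$ be its inverse, with $\Phi(0)=0$. For $\rho>0$ put
\[
I(u)=\int_\rho^u\log\frac{\Phi(s)}{\Phi(\rho)}\,ds,
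\qquad
\kappa(\rho)=\sup_u\frac{\int I(u)}{\int|\nabla\sqrt{\Phi(u)}|^2}.
\]
Integrals without a domain are over $(0,1)^d$. The supremum is over nonconstant $u\ge0$ with $\int u=\rho$ and $\sqrt{\Phi(u)}\in H^1((0,1)^d)$.

\begin{thm}\label{limit}
Assume $(LG_\gamma)$, $(M_\gamma)$ and {\rm(Hom)}, with $0<\gamma\le1$ and $\gamma>1-2/d$. If $r_N/N^d\to\rho\in(0,\infty)$, then $\kappa(\rho)<\infty$ and
\[
\lim_{N\to\infty}N^{-2}\,\CLS(\Lambda_N,r_N)=\kappa(\rho).
\]
\end{thm}

The profiles $u=\rho+t\cos\pi x_1$ with $t\to0$ show that
\begin{equation}\label{linear}
\kappa(\rho)\ge\frac2{\pi^2\Phi'(\rho)} .
\end{equation}
Remark \ref{strict} shows that the ratio of the two sides can be arbitrarily large.

\section{Outline of Proof}\label{sec:outline}

Both upper bounds start from a partition of $\Lambda$ into blocks $B_1,\dots,B_K$. Let $\pi$ and $\pi'$ be the laws of the vector $\bk=(k_1,\dots,k_K)$ of particle numbers in the blocks under $\nu_{\Lambda,r}$ and $\nu_{\Lambda,r-1}$ respectively. Given $\bk$, the configuration has law $\nu_\bk=\bigotimes_i\nu_{B_i,k_i}$. Write $|\bk|=\sum_ik_i$, and let $e_i$ be the unit vectors. For $|\bk|=r-1$ we have
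\begin{equation}\label{blockshift}
\zeta_\Lambda(r)\,\pi'(\bk)=\zeta_{B_i}(k_i+1)\,\pi(\bk+e_i).
\end{equation}
For $g\ge0$ and $|\bk|=r$, define
\[
G(\bk)=\nu_\bk[g^2]^{1/2},\qquad
S_i(\bk)=\nu_\bk\big[H(g^2|\nu_{B_i,k_i})\big].
\]
The inner entropy is taken with the configuration outside $B_i$ held fixed. The chain rule and the subadditivity of entropy for product measures give
\begin{equation}\label{decomp}
H(g^2|\nu_{\Lambda,r})\le H(G^2|\pi)+\sum_i\pi[S_i].
\end{equation}

For Theorem \ref{order} we take $K=2$ and argue by induction on the volume. The first term in \eqref{decomp} is then handled by an inequality for a birth and death process. This scheme is the one of \cite{CMR,DPP1,DPP2,J}, and descends from the martingale method of \cite{LY}. Its difficulty lies in the gradient of $G$, which contains covariance terms.

Hermon and Salez \cite{HS2} observed that such terms disappear if $\nu_{B,k}$ can be obtained from $\nu_{B,k-1}$ by adding one particle at a well spread random site. Their coupling requires increasing rates. We replace it by an explicit approximate coupling: the new particle is placed at $x$ with probability proportional to the Stein kernel of $\mu_{x,\varphi}$, evaluated at the current occupation number. Because of the conservation law, the resulting measure is so close to $\nu_{B,k}$ that a step of the induction in volume $n$ loses only a factor $1+C/n$. The coupling is constructed in Section \ref{sec:prelim}. Section \ref{sec:bd} treats the birth and death process, and Section \ref{sec:order} proves Theorem \ref{order}. No spectral gap estimate or local limit theorem is needed as an input.

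Theorem \ref{limit} is proved in Section \ref{sec:limit} by a two scale argument in the spirit of \cite{GOVW}, with $K=M^d$ macroscopic blocks. The bounds of Section \ref{sec:order} make the last term of \eqref{decomp} negligible when $M$ is large. The coupling bounds a suitable Dirichlet form of $G$ by that of $g$, with a constant close to $1$. What remains is a lattice analogue of the problem in \cite{CS}. As in \cite{DGR}, we first prove a defective inequality with the sharp constant, and then remove the defect by compactness at the Gaussian scale.

\section{Preliminary Results}\label{sec:prelim}

\subsection{Rates and fugacities}
Summing the increments in $(LG_\gamma)$ and $(M_\gamma)$ gives $c_x(k)\asymp k^\gamma$. Now let $1\le j\le k$. Going from $j$ to $k$ by steps of length $k_0$, followed by fewer than $k_0$ unit steps, we find that $c_x(k)-c_x(j)\ge((k-j)/C-C)k^{\gamma-1}$. Since $\log t\ge1-1/t$, it follows that
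\begin{equation}\label{lograte}
\log\frac{c_x(k)}{c_x(j)}\ge\frac{k-j}{Ck}-\frac Ck .
\end{equation}
Let $\omega(u)=\min(u,u^\gamma)$. This function is concave, and $\omega(u)\asymp u(1+u)^{\gamma-1}$.

\begin{lem}\label{fugacity}
We have $\varphi\asymp\omega(\rho_x(\varphi))$. If $|\Lambda|=n$, then $\zeta_\Lambda(r)\asymp\omega(r/n)$, and $\nu_{\Lambda,r}[\eta_x]\ge r/(Cn)$ for every $x\in\Lambda$.
\end{lem}

\begin{proof}
Put $h_x(k)=(k+1)/c_x(k+1)\le C(1+k)^{1-\gamma}$. By Jensen's inequality,
\[
\varphi=\mu_{x,\varphi}[c_x]\le C\omega(\rho_x),\qquad
\rho_x=\varphi\,\mu_{x,\varphi}[h_x]\le C\varphi(1+\rho_x)^{1-\gamma}.
\]
In the same way, \eqref{shift} gives
$\zeta_\Lambda(r)=\nu_{\Lambda,r}[c_x]\le C\omega(\nu_{\Lambda,r}[\eta_x])$ for every $x$, and
\[
r=\zeta_\Lambda(r)\sum_x\nu_{\Lambda,r-1}[h_x]\le C\zeta_\Lambda(r)\,n(1+r/n)^{1-\gamma}.
\]
The last two bounds imply the claims about the canonical measure.
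\end{proof}

In particular, $\varphi_\Lambda(u)\asymp\omega(u)$ and $\rho_x(\varphi_\Lambda(u))\asymp u$ for every $x$.

\begin{lem}\label{drift}
Let $p$ be a strictly positive probability on an interval $\mathcal J\subset\Z$. Let $z\in\mathcal J$ and $m,A\ge1$, and put
\[
\theta(j)=m^{-1/2}+\min(1,|j-z|/m).
\]
Suppose that
\[
\log\frac{p(j')}{p(j)}\le-\frac{\theta(j)}A+\frac A{\sqrt m}
\]
whenever $j,j'\in\mathcal J$ are neighbours with $|j'-z|>|j-z|$. Suppose also that either $m\ge4A^4$ or $\mathcal J\subset[z-m,z+m]$. For $i$ between $z$ and $j$, let $\Theta(i,j)$ be the sum of $\theta$ over the integers from $i$ to $j$ inclusive. Then, with $C$ depending only on $A$,
\begin{equation}\label{decay}
p(j)\le Cp(i)e^{-\Theta(i,j)/C},\qquad
\Theta(i,j)\ge\tfrac12|j-i|\theta(j)\ge\tfrac12|j-i|\theta(i).
\end{equation}
Moreover $p(z)\ge1/(C\sqrt m)$ and $\sum_jp(j)|j-z|\le C\sqrt m$.
\end{lem}

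\begin{proof}
If $\theta(j)\ge2A^2/\sqrt m$, the logarithm is at most $-\theta(j)/(2A)$. Under either alternative, the remaining $j$ satisfy $|j-z|\le2A^2\sqrt m$. Their terms $A/\sqrt m$ therefore have a bounded sum. Since $\theta\le2$, the first bound in \eqref{decay} follows. The others hold because $\theta$ is a concave nondecreasing function of $|j-z|$.

By \eqref{decay}, a shift of $t$ steps away from $z$ multiplies $p$ by at most $Ce^{-t/(C\sqrt m)}$. Hence $1\le C\sqrt m\,p(z)$ and $p(|j-z|\ge t)\le Ce^{-t/(C\sqrt m)}$.
\end{proof}

\subsection{The Stein kernel}
Fix $x$ and $\varphi$, and write $c=c_x$, $\mu=\mu_{x,\varphi}$ and $u=\rho_x(\varphi)$. The Stein kernel of $\mu$ (see \cite{St,CaP}) is
\begin{equation}\label{taudef}
\tau(j)=\frac1{\mu(j)}\sum_{i>j}(i-u)\mu(i)=\frac1{\mu(j)}\sum_{i\le j}(u-i)\mu(i).
\end{equation}
Since $\mu(j-1)/\mu(j)=c(j)/\varphi$, it satisfies
\begin{equation}\label{stein}
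\frac{c(j)}\varphi\,\tau(j-1)=\tau(j)+j-u,\qquad j\ge0,
\end{equation}
where the left side is $0$ for $j=0$.

\begin{lem}\label{tau}
For all $j\ge0$,
\begin{equation}\label{taubound}
\frac uC\le\tau(j)\le Cu\Big(1+\frac j{1+u}\Big)^{1-\gamma}.
\end{equation}
The increment $\Delta(j)=\tau(j+1)-\tau(j)$ satisfies $|\Delta(j)|\le Cu$. For each $\varepsilon>0$ it also satisfies $|\Delta(j)|\le C_\varepsilon u/\sqrt{1+u}$ whenever $j+1\ge\varepsilon u$.
\end{lem}

\begin{proof}
\textbf{Step 1: the lower bound.}
The covariances of $\ind(\eta_x>j)$ with $\eta_x$ and with $c(\eta_x)$ are $\mu(j)\tau(j)$ and $\mu(j)\varphi$. Thus
\[
\mu(j)\tau(j)=\sum_{i'\le j<i}\mu(i)\mu(i')(i-i'),\qquad
\mu(j)\varphi=\sum_{i'\le j<i}\mu(i)\mu(i')(c(i)-c(i')).
\]
By $(LG_\gamma)$ we have $c(i)-c(i')\le C(i-i')i^{\gamma-1}$. Hence $\tau(j)\ge\varphi(j+1)^{1-\gamma}/C$, which is at least $u/C$ if $j\ge u/2$. If $j<u/2$, the second sum in \eqref{taudef} gives $\tau(j)\ge u-j\ge u/2$.

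\smallskip\noindent
\textbf{Step 2: the upper bound.}
We must show that $\tau(j)\le C\varphi(1+u+j)^{1-\gamma}$. Let $u_0$ be a large constant. If $u\le u_0$, then for $t\ge1$
\begin{equation}\label{smallu}
\frac{\mu(j+t)}{\mu(j)}\le\frac\varphi{c(j+1)}\,\frac{C^t}{((t-1)!)^\gamma},
\end{equation}
and the bound follows from the first sum in \eqref{taudef}.

Let $u>u_0$, and let $z$ be the least $k$ with $c(k)\ge\varphi$. Then $z\asymp u$ and $0\le\log(c(z)/\varphi)\le C/z$. By \eqref{lograte}, $\mu$ satisfies the first hypothesis of Lemma \ref{drift} with $m=z$ and a constant $A$. We take $u_0$ so large that $z\ge4A^4$. The lemma then gives $|u-z|\le C\sqrt z$. Use the first sum in \eqref{taudef} if $j\ge z$, and the second if $j<z$. By \eqref{decay},
\[
\tau(j)\le C\sum_{t\ge0}(|j-z|+\sqrt z+t)e^{-t\theta(j)/C}\le C(z+|j-z|).
\]
Choose a constant $C_1$ such that $c(i)\ge2\varphi$ for all $i>C_1z$. The last bound suffices for $j\le C_1z$. For $j>C_1z$ we have
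\[
\tau(j)\le\frac\varphi{c(j+1)}\sum_{t\ge1}(j+t)2^{1-t}\le C\varphi(j+1)^{1-\gamma}.
\]

\smallskip\noindent
\textbf{Step 3: the increments.}
Put $b(j)=(c(j+1)-c(j))\tau(j)/\varphi-1$. By Step 2, $|b(j)|\le C(1+u/(j+1))$. Subtracting two consecutive instances of \eqref{stein} gives
$\mu(j)\Delta(j)-\mu(j-1)\Delta(j-1)=\mu(j)b(j)$, with $\mu(-1)=0$. As $\mu(j)\Delta(j)\to0$, we obtain
\[
\mu(j)\Delta(j)=\sum_{i\le j}\mu(i)b(i)=-\sum_{i>j}\mu(i)b(i).
\]
If $u\le u_0$, the last sum and \eqref{smallu} give $|\Delta(j)|\le Cu$. If $u>u_0$ and $j\ge z$, the last sum and \eqref{decay} give $|\Delta(j)|\le C\sqrt u$.

There remains the case $u>u_0$, $j<z$. Here $|\Delta(j)|\le Cu$ by \eqref{taubound}. If also $j+1\ge\varepsilon u$, we apply \eqref{decay} to the sum over $i\le j$. The terms with $i+1\ge(j+1)/2$ contribute at most $C_\varepsilon\sqrt u$ to $|\Delta(j)|$. For the other terms $j-i\ge\varepsilon u/2$ and $\theta(i)\ge(j-i)/z$, so together they contribute at most $Cu^2e^{-u/C_\varepsilon}\le C_\varepsilon$.
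\end{proof}

Summing \eqref{taudef} against $\mu$ gives $\sigma_x^2=\mu[\tau]$. Hence $\sigma_x^2\asymp\rho_x$, and
\begin{equation}\label{dphi}
\frac d{du}\log\varphi_\Lambda(u)=\frac1{\AV_\Lambda\sigma_x^2}\asymp\frac1u .
\end{equation}

\subsection{Adding a particle}
Let $|\Lambda|=n\ge1$, $r\ge1$, $u=r/n$ and $\varphi=\varphi_\Lambda(u)$. Let $\tau_x$ be the Stein kernel of $\mu_{x,\varphi}$, with increments $\Delta_x$. Put
\[
T(\xi)=\sum_{x\in\Lambda}\tau_x(\xi_x),\qquad P(x|\xi)=\frac{\tau_x(\xi_x)}{T(\xi)}.
\]
By \eqref{taubound}, every configuration $\xi$ satisfies
\begin{equation}\label{Pbound}
T(\xi)\ge\frac rC,\qquad
P(x|\xi)\le\frac Cn\Big\{1+\Big(\frac{\xi_x}{1+u}\Big)^{1-\gamma}\Big\}.
\end{equation}
Draw $\xi$ from $\nu_{\Lambda,r-1}$ and then $x$ from $P(\cdot|\xi)$. Let $W$ be the density of the law of $\xi+\delta_x$ with respect to $\nu=\nu_{\Lambda,r}$.

\begin{prop}\label{coupling}
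For every $f\ge0$,
\begin{equation}\label{Wbound}
\nu[(W-1)f]^2\le\frac C{n(n+r)}\,\nu[f]\,H(f|\nu).
\end{equation}
Moreover,
\begin{equation}\label{ensembles}
\big|\log\zeta_\Lambda(r)-\log\varphi_\Lambda(r/n)\big|\le\frac C{\sqrt{n(n+r)}}.
\end{equation}
\end{prop}

\begin{proof}
Write $\zeta=\zeta_\Lambda(r)$ and $s=(n(n+r))^{-1/2}=n^{-1}(1+u)^{-1/2}$. For $\eta$ with $r$ particles define
\[
w_x(\eta)=\frac{c_x(\eta_x)\,\tau_x(\eta_x-1)}{\varphi\,T(\eta)}\ge0 .
\]
Our choice of $\varphi$ gives $\sum_x(\eta_x-\rho_x(\varphi))=0$. Hence \eqref{stein} shows that $\sum_xw_x(\eta)=1$ for every $\eta$. By \eqref{shift},
\[
W(\eta)=\sum_{x:\,\eta_x\geq1}\frac{c_x(\eta_x)}\zeta\,P(x|\eta-\delta_x)=\frac\varphi\zeta\,(1+E(\eta)),
\]
where
\[
E(\eta)=\sum_{x:\,\eta_x\ge1}w_x(\eta)\,\frac{\Delta_x(\eta_x-1)}{T(\eta-\delta_x)} .
\]

Let $A_x$ be the event $\{1\le\eta_x<\varepsilon u\}$. We claim that $\nu(A_x)\le4\cdot2^{-\varepsilon u}$ for a suitable constant $\varepsilon\le1/4$. The event is empty unless $n\ge2$ and $\varepsilon u>1$. In that case Lemma \ref{fugacity} gives, for $1\le j\le2\varepsilon u$,
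\[
\frac{\nu(\eta_x=j-1)}{\nu(\eta_x=j)}=\frac{c_x(j)}{\zeta_{\Lambda\setminus\{x\}}(r-j+1)}\le C\varepsilon^\gamma .
\]
We fix $\varepsilon$ so that the right side is at most $1/2$, and the claim follows.

On $A_x$ we have $c_x(\eta_x)\le C\varphi$ and $\tau_x(\eta_x-1)\le Cu$, so $w_x\le C/n$. Lemma \ref{tau} and \eqref{Pbound} now give
\[
|E|\le Cs\big\{1+\sqrt{1+u}\,\AV_{x\in\Lambda}\ind(A_x)\big\}.
\]
By the claim and the convexity of $t\mapsto e^{t^2}$, we get $\nu[\exp(E^2/(Cs^2))]\le2$ for $C$ large enough.

Since $\nu[W]=1$, we have $\zeta/\varphi=1+\nu[E]$. Together with $|\nu[E]|\le Cs$ and $\zeta\asymp\varphi$, this proves \eqref{ensembles}. Also $W-1=(\varphi/\zeta)(E-\nu[E])$ is centred and subgaussian, so $\nu[e^{t(W-1)}]\le e^{Cs^2t^2}$ for all real $t$. The entropy inequality yields
\[
|\nu[(W-1)f]|\le Cs^2t\,\nu[f]+t^{-1}H(f|\nu),\qquad t>0.
\]
Optimising in $t$ proves \eqref{Wbound}.
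\end{proof}

Call a box in $\Z^d$ \emph{regular} if the numbers of sites on its sides differ by a factor of at most $3$. Let $V$ be a regular box with $n$ sites, and let $2\le q<\infty$. Then
\begin{equation}\label{sobolev}
\big(\AV_V|v-\AV_Vv|^q\big)^{2/q}\le C_q\,(n^{2/d-1}+n^{-2/q})\,\cE_V(v).
\end{equation}
If $d\le2$ or $q\le2d/(d-2)$, this is the usual Sobolev--Poincar\'e inequality, and only the first term is needed. For larger $q$ it follows from the case $q=2d/(d-2)$, because unnormalised $\ell^q$ norms decrease with $q$.

\begin{cor}\label{gradient}
In the notation of Section \ref{sec:outline}, let $V$ be a regular box with $B_i\subset V\subset\Lambda$ and $n=|V|\le3|B_i|$. Let $|\bk|=r-1$ and $j=k_i+1$. Then
\[
\Big(G(\bk+e_i)-\nu_\bk\big[(\AV_Vg_\xi)^2\big]^{1/2}\Big)^2
\le Cs(n,j)\,\nu_\bk[\cE_V(g_\xi)]+\frac{C\,S_i(\bk+e_i)}{n(n+j)},
\]
where $s(n,j)=n^{2/d-1}+n^{-\gamma}(j/(n+j))^{1-\gamma}$.
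\end{cor}

\begin{proof}
Take $P$ and $W$ for the set $B_i$ with $j$ particles, and put
\[
\widetilde G^2=\nu_{\bk+e_i}[Wg^2]=\nu_\bk\Big[\sum_{x\in B_i}P(x|\xi)\,g_\xi(x)^2\Big].
\]
Apply \eqref{Wbound} with the configuration outside $B_i$ fixed, and then use Cauchy--Schwarz. With $G$ and $S_i$ evaluated at $\bk+e_i$, this gives
$|\widetilde G^2-G^2|\le CG\,(S_i/(n(n+j)))^{1/2}$.
Hence $(\widetilde G-G)^2\le CS_i/(n(n+j))$.

Next put $v_\xi=g_\xi-\AV_Vg_\xi$. By the triangle inequality in $L^2$,
\[
\Big(\widetilde G-\nu_\bk\big[(\AV_Vg_\xi)^2\big]^{1/2}\Big)^2
\le\nu_\bk\Big[\sum_{x\in B_i}P(x|\xi)\,v_\xi(x)^2\Big].
\]
By \eqref{Pbound}, H\"older's inequality and $\sum_{B_i}\xi_x\le j$, the inner sum is at most
\[
C\AV_Vv_\xi^2+C\Big(\frac j{n+j}\Big)^{1-\gamma}\big(\AV_V|v_\xi|^{2/\gamma}\big)^\gamma .
\]
Now use \eqref{sobolev} with $q=2$ and $q=2/\gamma$.
\end{proof}

\section{A Birth and Death Process}\label{sec:bd}

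Let $\Lambda$ be the disjoint union of $B_1$ and $B_2$, with $n=|\Lambda|$ and $n_i=|B_i|\ge n/3$. Let $r\ge1$. Denote by $p$ and $p'$ the laws of the number of particles in $B_1$ under $\nu_{\Lambda,r}$ and $\nu_{\Lambda,r-1}$. We treat $p$ by a Hardy inequality, an approach due in the discrete setting to Miclo \cite{M}.

\begin{prop}\label{bd}
The variance of $p$ is at least $r/C$. For every function $G$ on $\{0,\dots,r\}$,
\[
H(G^2|p)\le Cr\sum_{j=1}^rp'(j-1)\{G(j)-G(j-1)\}^2 .
\]
\end{prop}

\begin{proof}
\textbf{Step 1: the shape of $p$.}
For $1\le j\le r$, identity \eqref{blockshift} reads
\begin{equation}\label{twoshift}
\zeta_\Lambda(r)p'(j-1)=\zeta_{B_1}(j)p(j)=\zeta_{B_2}(r+1-j)p(j-1).
\end{equation}
For $0<t<r+1$ put
\[
F(t)=\log\varphi_{B_1}(t/n_1)-\log\varphi_{B_2}((r+1-t)/n_2).
\]
By \eqref{dphi}, $F'(t)\asymp1/t+1/(r+1-t)$. So $F$ has a unique zero $t_*$, and Lemma \ref{fugacity} gives $t_*\asymp r+1-t_*\asymp r$. Moreover
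\begin{equation}\label{Fsize}
|F(t)|\asymp\Big|\log\frac t{t_*}\Big|+\Big|\log\frac{r+1-t}{r+1-t_*}\Big|\ge\frac{|t-t_*|}{r+1}.
\end{equation}
By \eqref{twoshift} and \eqref{ensembles},
\begin{equation}\label{Ferror}
\Big|\log\frac{p(j-1)}{p(j)}-F(j)\Big|\le\frac C{\sqrt j}+\frac C{\sqrt{r+1-j}}
\le\frac{|F(j)|}2+\frac C{\sqrt r}.
\end{equation}
To see the last inequality, note that the middle expression is bounded. If it exceeds $|F(j)|/2$, then \eqref{Fsize} forces $j\asymp r+1-j\asymp r$.

It follows that Lemma \ref{drift} applies with $z=\lfloor t_*\rfloor$, $m=r$ and $\theta(j)=r^{-1/2}+|j-z|/r$. Note that $r\theta^2\ge1$. We also have the lower bound
\begin{equation}\label{plower}
p(j)\ge\frac1{C\sqrt r}\,e^{-Cr\theta(j)^2}.
\end{equation}
Indeed, by \eqref{Ferror} and the bound on $p(z)$, it is enough to show that the sum of $|F|$ over the steps from $z$ to $j$ is at most $C(|j-z|+1)^2/r$. If $|j-z|+1\le\frac12\min(t_*,r+1-t_*)$, this holds because $F'\le C/r$ on the relevant interval. Otherwise it holds because $\sum_{i=1}^r|F(i)|\le Cr$.

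By \eqref{plower}, $p\ge1/(C\sqrt r)$ on at least $\lfloor\sqrt r\rfloor+1$ consecutive integers. This proves the bound on the variance.

\smallskip\noindent
\textbf{Step 2: the inequality.}
We may assume that $G$ is not constant. Put $h=G-G(z)$. For $i\ne z$, let $i^-$ be the neighbour of $i$ nearer to $z$, and set
\[
b(i)=\sqrt{p(i)}\,|G(i)-G(i^-)|,\qquad \mathcal B=\sum_{i\ne z}b(i)^2 .
\]
By \eqref{decay},
\[
\sqrt{p(j)}\,|h(j)|\le C\sum_ie^{-\Theta(i,j)/C}\,b(i),
\]
where $i\neq z$ runs between $z$ and $j$. Consider the kernel $\theta(j)e^{-\Theta(i,j)/C}$. Its sums over $i$ are bounded, by \eqref{decay}. Its sums over $j$ are lower Riemann sums for $\int_0^\infty e^{-t/C}dt$, so they are bounded too. Schur's test and the Cauchy--Schwarz inequality give, respectively,
\[
p[\theta^2h^2]\le C\mathcal B,\qquad p(j)h(j)^2\le C\sqrt r\,\mathcal B .
\]
The second bound and \eqref{plower} imply that $\log(h^2/(r\mathcal B))\le Cr\theta^2$. Since $H(f|p)\le p[f\log(f/t)]+t$ for every $t>0$, we obtain
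\[
H(h^2|p)\le Cr\,p[\theta^2h^2]+r\mathcal B\le Cr\mathcal B .
\]
Rothaus' lemma (\cite{R}, \cite[Lemma 5.1.4]{BGL}) states that $H((h+a)^2|p)\le H(h^2|p)+2p[h^2]$ for every constant $a$. Therefore $H(G^2|p)\le Cr\mathcal B$.

Finally, $p(i)\le C\min(p(i),p(i^-))$ by \eqref{decay}. One of $j$ and $r+1-j$ is at least $r/2$. Hence \eqref{twoshift} and Lemma \ref{fugacity} give $\min(p(j-1),p(j))\le Cp'(j-1)$, which completes the proof.
\end{proof}

\section{Dependence on the Volume and the Number of Particles}\label{sec:order}

In this section we prove Theorem \ref{order}. Define
\[
\beta(t,r)=t^{2/d}(1+r/t)^{1-\gamma}+r^{1-\gamma},\qquad
\Psi(n,r)=\int_1^n\beta(t,r)\,\frac{dt}t .
\]

\begin{prop}\label{upper}
If $\Lambda$ is a regular box with $n$ sites and $r\geq1$, then $\CLS(\Lambda,r)\le C\Psi(n,r)$.
\end{prop}

\begin{proof}
\textbf{Step 1: the recursion.}
Let $n\ge2$, and cut a longest side of $\Lambda$ as evenly as possible. The two parts $B_1,B_2$ are regular, and their volumes lie in $[n/3,2n/3]$. Apply Corollary \ref{gradient} with $V=\Lambda$, once for $i=1$ and once for $i=2$. Since $s(n,j)$ is nondecreasing in $j$, for $|\bk|=r-1$ we get
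\[
\{G(\bk+e_1)-G(\bk+e_2)\}^2\le Cs(n,r)\,\nu_\bk[\cE_\Lambda(g_\xi)]
+\sum_{i=1}^2\frac{C\,S_i(\bk+e_i)}{n(n+k_i+1)} .
\]
Insert this in Proposition \ref{bd}, and use \eqref{dirichlet} and \eqref{blockshift}. The result is
\[
H(G^2|\pi)\le\frac{Cr}{\zeta_\Lambda(r)}
\Big\{s(n,r)D_{\Lambda,r}(g)+\sum_{i=1}^2\pi\Big[\frac{\zeta_{B_i}(k_i)}{n(n+k_i)}\,S_i\Big]\Big\}.
\]
Lemma \ref{fugacity} gives $r/\zeta_\Lambda(r)\le Cn^\gamma(n+r)^{1-\gamma}$ and $\zeta_{B_i}(k)\le C(1+k/n)^\gamma$. Hence \eqref{decomp} yields, for a constant $C_1$,
\begin{equation}\label{recursion}
H(g^2|\nu_{\Lambda,r})\le C_1\beta(n,r)D_{\Lambda,r}(g)
+\sum_{i=1}^2\pi\Big[\Big\{1+\frac{C_1}n\Big(\frac{n+r}{n+k_i}\Big)^{1-\gamma}\Big\}S_i\Big].
\end{equation}

\smallskip\noindent
\textbf{Step 2: the induction.}
We show that $\CLS(\Lambda,r)\le C_0e^{-2C_1/n}\Psi(n,r)$ for a suitable constant $C_0$. For $n=1$ both sides vanish. Let $n\ge2$. If $k_i=0$ then $S_i(\bk)=0$. Otherwise the induction hypothesis gives
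\[
S_i(\bk)\le C_0e^{-3C_1/n}\,\Psi(2n/3,k_i)\,\nu_\bk[D_{B_i,k_i}(g)].
\]
For $t\le n$, both $\beta(t,k)$ and $\beta(t,k)/(n+k)^{1-\gamma}$ are nondecreasing in $k$. Therefore, for $k\le r$,
\[
\Big\{1+\frac{C_1}n\Big(\frac{n+r}{n+k}\Big)^{1-\gamma}\Big\}\Psi(2n/3,k)\le e^{C_1/n}\,\Psi(2n/3,r).
\]
The averaged Dirichlet forms of $B_1$ and $B_2$ add up to at most $D_{\Lambda,r}(g)$. So \eqref{recursion} gives
\[
\CLS(\Lambda,r)\le C_1\beta(n,r)+C_0e^{-2C_1/n}\,\Psi(2n/3,r).
\]
Since $\Psi(n,r)-\Psi(2n/3,r)\ge\beta(n,r)/C$, the induction closes for a large enough constant $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
We have $\beta(t,r)\le t^{2/d}+r^{1-\gamma}(t^{\gamma-1+2/d}+1)$. Whatever the sign of $\gamma-1+2/d$, integration gives
\begin{equation}\label{Psibound}
\Psi(n,r)\le C\big\{n^{2/d}+r^{1-\gamma}n^{\gamma-1+2/d}+r^{1-\gamma}\log n\big\}.
\end{equation}
With $n=N^d$, this and Proposition \ref{upper} prove the upper bound.

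For the lower bound write $\nu=\nu_{\Lambda_N,r}$ and $\zeta=\zeta_{\Lambda_N}$. Take first $g(\eta)=\sum_xx_1\eta_x$. By \eqref{dirichlet}, its Dirichlet form is at most $n\zeta(r)$. Pair each site with $x_1\le\lfloor N/2\rfloor$ with its translate by $\lfloor N/2\rfloor$ in the first direction. Condition on the total in each pair and on the unpaired sites. The pairs are then independent. By Proposition \ref{bd}, the occupation number of a paired site has conditional variance at least the total of its pair divided by $C$. Together with the last claim of Lemma \ref{fugacity}, this gives $\nu[g;g]\ge N^2r/C$. By \eqref{gapLS},
\begin{equation}\label{lowerone}
\CLS(\Lambda_N,r)\ge\frac{N^2r}{Cn\zeta(r)}\ge\frac{N^2}C\Big(1+\frac rn\Big)^{1-\gamma}.
\end{equation}

Next let $g$ be the indicator of the configuration $r\delta_x$. By Lemma \ref{fugacity},
\[
\nu(r\delta_x)=\prod_{k=1}^r\frac{\zeta(k)}{c_x(k)}\le(Cn^{-\gamma})^r .
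\]
The entropy of $g^2$ is $-\nu(r\delta_x)\log\nu(r\delta_x)$, and the Dirichlet form of $g$ is at most $2d\,c_x(r)\nu(r\delta_x)$. Hence $\CLS(\Lambda_N,r)\ge r^{1-\gamma}\log N/C$ once $N$ exceeds a constant. For bounded $N$ this inequality follows from \eqref{lowerone}.
\end{proof}

\section{Identifying the Constant}\label{sec:limit}

We now work under the hypotheses of Theorem \ref{limit}. Write $\Lambda=\Lambda_N$, $n=N^d$, $r=r_N$ and $\kappa=\kappa(\rho)$. Constants may depend on $\rho$ and $\Phi$, and $N$ is always large.

For $\varphi$ in a compact subset of $(0,\infty)$, each moment of $\mu_{x,\varphi}$ is bounded uniformly in $x$, and hence so is $\rho_x''$. The convergence in (Hom) therefore holds in $C^1_{\rm loc}(0,\infty)$, and $\varphi\bar\rho'(\varphi)\asymp\bar\rho(\varphi)$. Thus $\Phi$ is well defined, and $\Phi\asymp\omega$. For $B=NO\cap\Z^d$ as in (Hom), we obtain with the help of \eqref{ensembles}
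\begin{equation}\label{homog}
\varphi_B\to\Phi\ \text{ in }C^1_{\rm loc}(0,\infty),\qquad
\max_{0\le k\le r+1}|\zeta_B(k)-\Phi(k/|B|)|\to0 .
\end{equation}

It is convenient to use the variable $v=\sqrt{\Phi(u)}$. Put $v_0=\sqrt{\Phi(\rho)}$, $U(s)=\bar\rho(s^2)$ with $U(0)=0$, and $J=I\circ U$. Call a function $v\ge0$ \emph{admissible} if $\int U(v)=\rho$. Then $\kappa$ is the supremum of $\int J(v)/\int|\nabla v|^2$ over nonconstant admissible $v\in H^1$.

Since $\gamma>1-2/d$, we can fix $q>2/\gamma$ with $d/2-d/q<1$. Then $H^1$ embeds compactly in $L^q$. The bounds on $\bar\rho$ give
\begin{equation}\label{growth}
\begin{gathered}
U'(s)\le C(s+s^{2/\gamma-1}),\qquad I(u)\le C(1+u\log_+u),\\
J(s)\le C(|s-v_0|^2+|s-v_0|^q),\qquad
J(s)\sim\frac{2(s-v_0)^2}{\Phi'(\rho)}\ \text{ as }s\to v_0 .
\end{gathered}
\end{equation}
In particular $\int U(v)$ and $\int J(v)$ are continuous in $v$ for the $L^q$ norm.

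\subsection{The lower bound}

\begin{prop}\label{liminf}
We have $\liminf N^{-2}\CLS(\Lambda,r)\ge\kappa$. Consequently $\kappa<\infty$.
\end{prop}

\begin{proof}
Any admissible $v\in H^1$ is an $H^1$ limit of functions which are smooth and strictly positive on the closed cube. These become admissible after multiplication by constants tending to $1$. So fix a nonconstant admissible $v$ of this kind, and put $v_x=v(x/N)$.

The rates $\tilde c_x=c_x/v_x^2$ satisfy our standing hypotheses, with constants depending on $v$. We mark the associated objects with a tilde and take
\[
f=\frac{\tilde\nu_{\Lambda,r}}{\nu_{\Lambda,r}}=\frac{Z_\Lambda(r)}{\tilde Z_\Lambda(r)}\prod_xv_x^{2\eta_x}.
\]
By (Hom), $\AV_\Lambda\rho_x(\varphi v_x^2)\to\int\bar\rho(\varphi v^2)$ for every $\varphi$. Hence $\tilde\varphi_\Lambda(r/n)\to1$. By \eqref{dirichlet} and \eqref{ensembles},
\[
D_{\Lambda,r}(\sqrt f)=\tilde\zeta_\Lambda(r)\,\cE_\Lambda(v_\cdot)=N^{d-2}\Big(\int|\nabla v|^2+o(1)\Big).
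\]

It remains to show that $\tilde\nu_{\Lambda,r}[\log f]/n\to\int J(v)$. Let $\mu$ and $\tilde\mu$ be the grand canonical product measures of density $r/n$ for the two families of rates. Let $R$ be the total number of particles. The function
$t\log\varphi_\Lambda(t/n)-\sum_x\log z_x(\varphi_\Lambda(t/n))$
vanishes at $t=0$ and has derivative $\log\varphi_\Lambda(t/n)$. Therefore, by \eqref{dphi} and \eqref{ensembles},
\[
\log\mu(R=r)=\int_0^r\log\varphi_\Lambda(t/n)\,dt-\sum_{k=1}^r\log\zeta_\Lambda(k)=O(\log n).
\]
The same holds for $\tilde\mu$. Put $X=\log(\tilde\mu/\mu)$. On $\{R=r\}$ we then have $\log f=X+O(\log n)$ and $X=O(n)$.

Under $\tilde\mu$, the variable $X$ is a sum of $n$ independent terms with uniformly bounded exponential moments. So deviations of order $n$ from $\tilde\mu[X]$ are exponentially unlikely, and they remain so after conditioning on $R=r$. Thus $\tilde\nu_{\Lambda,r}[\log f]=\tilde\mu[X]+o(n)$. The relative entropy of $\mu_{x,\varphi'}$ with respect to $\mu_{x,\varphi}$ is
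\[
\rho_x(\varphi')\log\frac{\varphi'}\varphi-\int_\varphi^{\varphi'}\rho_x(s)\,\frac{ds}s,
\]
which is linear in $\rho_x$. Hence (Hom) and an integration by parts give $\tilde\mu[X]/n\to\int J(v)$. The finiteness of $\kappa$ now follows from Theorem \ref{order}.
\end{proof}

\subsection{Passing to blocks}
Fix $\epsilon\in(0,1)$ and an integer $M\ge2$. Divide $(0,1]^d$ into $K=M^d$ equal half open cubes $O_i$, and let $B_i=NO_i\cap\Z^d$. These boxes are regular. We identify $a\in\mathbb R^K$ with the function equal to $a_i$ on $O_i$, and define
\[
\cQ(a)=\min_{v\in H^1}\Big\{\int|\nabla v|^2+\epsilon M^2\int(v-a)^2\Big\}.
\]
This is a quadratic form which vanishes exactly on the constants. Taking $v=0$ shows that $\cQ(a)\le\epsilon M^{2-d}\sum_ia_i^2$. Replacing $v$ by $|v|$ shows that $\cQ(|a|)\le\cQ(a)$, so the off-diagonal coefficients of $\cQ$ are nonpositive. Hence
\begin{equation}\label{markov}
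\cQ(a)=\sum_{i<j}\lambda_{ij}(a_i-a_j)^2,\qquad\lambda_{ij}=\lambda_{ji}\ge0,
\end{equation}
and the graph with edges $\{\lambda_{ij}>0\}$ is connected. For a function $G$ of the block occupation numbers put
\[
\cD(G)=n\,\zeta_\Lambda(r)\sum_{|\bk|=r-1}\pi'(\bk)\,\cQ\big((G(\bk+e_i))_i\big).
\]

\begin{lem}\label{blocks}
Let $g$, $G$ and $S_i$ be as in Section \ref{sec:outline}. For $N\ge N_0(M,\epsilon)$, and with $C$ independent of $M$ and $\epsilon$,
\[
\sum_i\pi[S_i]\le CM^{d(1-\gamma)-2}N^2D_{\Lambda,r}(g),\qquad
\cD(G)\le(1+C\sqrt\epsilon)\,N^2D_{\Lambda,r}(g).
\]
\end{lem}

\begin{proof}
The first bound follows from Proposition \ref{upper} and \eqref{Psibound}, applied in each $B_i$ with at most $r$ particles.

For the second, we first show that every $v:\Lambda\to\mathbb R$ satisfies
\begin{equation}\label{interp}
\cQ\big((\AV_{B_i}v)_i\big)\le(1+C\epsilon)N^{2-d}\cE_\Lambda(v).
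\end{equation}
Let $\hat v$ be the multilinear interpolation of the values $v(x)$, placed at the points with coordinates $(x_l-\frac12)/N$ and reflected at the boundary. Each one dimensional interpolation weight has integral $1/N$. Jensen's inequality therefore gives $\int|\nabla\hat v|^2\le N^{2-d}\cE_\Lambda(v)$. Let $B_i^+$ consist of the sites of $\Lambda$ within $\ell^\infty$ distance $2$ of $B_i$. By Jensen's inequality and \eqref{sobolev},
\[
\int_{O_i}(\hat v-\AV_{B_i}v)^2\le N^{-d}\sum_{x\in B_i^+}(v(x)-\AV_{B_i}v)^2
\le CM^{-2}N^{2-d}\cE_{B_i^+}(v).
\]
The boxes $B_i^+$ have bounded overlap, so \eqref{interp} follows.

Now let $|\bk|=r-1$, and put $a_i=\nu_\bk[(\AV_{B_i}g_\xi)^2]^{1/2}$ and $a_i'=G(\bk+e_i)-a_i$. By \eqref{markov}, the triangle inequality in $L^2(\nu_\bk)$ and \eqref{interp},
\[
\cQ(a)\le(1+C\epsilon)N^{2-d}\,\nu_\bk[\cE_\Lambda(g_\xi)].
\]
Since $\gamma>1-2/d$, we have $s(|B_i|,j)\le C(N/M)^{2-d}$. So Corollary \ref{gradient} with $V=B_i$ gives
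\[
\cQ(a')\le C\epsilon N^{2-d}\,\nu_\bk[\cE_\Lambda(g_\xi)]+C_Mn^{-2}\sum_iS_i(\bk+e_i).
\]
Combine these through $\cQ(a+a')\le(1+\sqrt\epsilon)\cQ(a)+(1+1/\sqrt\epsilon)\cQ(a')$ and sum over $\bk$. Using \eqref{dirichlet}, \eqref{blockshift} and $\zeta_{B_i}\le C_M$, we obtain
\[
\cD(G)\le(1+C\sqrt\epsilon)N^2D_{\Lambda,r}(g)+C_{M,\epsilon}\,n^{-1}\sum_i\pi[S_i].
\]
By the first bound, the last term can be absorbed when $N$ is large.
\end{proof}

Let $\kappa_M$ be the supremum of $\int J(a)/\cQ(a)$ over nonconstant admissible $a\in[0,\infty)^K$.

\begin{lem}\label{kappaM}
For each fixed $\epsilon$, we have $\limsup_{M\to\infty}\kappa_M\le\kappa$.
\end{lem}

\begin{proof}
Take nonconstant admissible step functions $a_M$ along a sequence $M\to\infty$. Put $t_M=\cQ(a_M)^{1/2}$ and $\bar a_M=\int a_M$. Admissibility implies that $\bar a_M$ is bounded. Let $v_M$ be the minimiser in $\cQ(a_M)$, and let $\Pi$ denote averaging over the cubes $O_i$. The Sobolev--Poincar\'e inequality on each $O_i$ and the comparison of norms for step functions give
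\begin{align*}
\|v_M-a_M\|_q&\le\|v_M-\Pi v_M\|_q+\|\Pi(v_M-a_M)\|_q\\
&\le CM^{d/2-d/q}\big(M^{-1}\|\nabla v_M\|_2+\|v_M-a_M\|_2\big)=o(t_M).
\end{align*}
Along a subsequence, $w_M=(a_M-\bar a_M)/t_M$ therefore converges in $L^q$ to some $w$ with $\int w=0$ and $\int|\nabla w|^2\le1$. We may also assume that $\bar a_M\to\bar a$ and $t_M\to t\in[0,\infty]$. We show in each case that $\limsup\int J(a_M)/t_M^2\le\kappa$.

\smallskip\noindent
\textbf{Case 1: $t=\infty$.}
Apply Jensen's inequality with the probability density $U(a_M)/\rho$. By \eqref{growth},
\[
\int J(a_M)\le C\log\Big(2+\int U(a_M)^{q\gamma/2}\Big)=O(\log t_M)=o(t_M^2).
\]

\smallskip\noindent
\textbf{Case 2: $0<t<\infty$.}
Here $a_M$ converges in $L^q$ to the admissible function $v=\bar a+tw$. Hence $\int J(a_M)\to\int J(v)\le\kappa t^2$.

\smallskip\noindent
\textbf{Case 3: $t=0$.}
The functions $|w_M|^q$ are uniformly integrable, and $\int w_M=0$. By \eqref{growth}, $\rho=\int U(\bar a_M+t_Mw_M)=U(\bar a_M)+o(t_M)$. Hence $\bar a_M=v_0+o(t_M)$. Using \eqref{growth} again, and then the Poincar\'e inequality on the cube and \eqref{linear}, we get
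\[
t_M^{-2}\int J(a_M)\to\frac2{\Phi'(\rho)}\int w^2\le\frac2{\pi^2\Phi'(\rho)}\le\kappa .\qedhere
\]
\end{proof}

\subsection{The process of block occupation numbers}

\begin{prop}\label{finite}
For fixed $M$ and $\epsilon$,
\[
\limsup_{N\to\infty}\ \sup\big\{H(G^2|\pi):G\ge0,\ \cD(G)=1\big\}\le\kappa_M .
\]
\end{prop}

\begin{proof}
We may assume that $\kappa_M<\infty$. Fix $\kappa'>\kappa''>\kappa_M$. In this proof, constants may depend on $M$, $\epsilon$, $\kappa'$ and $\kappa''$. Put
\[
m=\frac nK,\qquad\sigma^2=\frac{\Phi(\rho)}{\Phi'(\rho)},\qquad
\varphi_*=\varphi_\Lambda(r/n),\qquad k_i^*=\sum_{x\in B_i}\rho_x(\varphi_*),
\]
and write $\zeta_i=\zeta_{B_i}$. Then $\varphi_*\to v_0^2$ and $k_i^*/m\to\rho$. To each $\bk$ with $|\bk|=r$ we attach the two vectors
\[
y=\frac{\bk-\bk^*}{\sqrt m},\qquad a=\Big(\sqrt{\Phi(\rho Kk_i/r)}\Big)_i .
\]
The vector $a$ is admissible, and $y$ lies in $\mathbb H=\{y\in\mathbb R^K:\sum_iy_i=0\}$. We write $|y|$ for its Euclidean norm. Testing the definition of $\kappa_M$ with $\sqrt{\Phi(\rho+ty_i)}$ and letting $t\to0$ gives
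\begin{equation}\label{hessian}
2\sigma^2|y|^2\le\kappa_M\,Kv_0^2\,\cQ(y),\qquad y\in\mathbb H .
\end{equation}

\smallskip\noindent
\textbf{Step 1: expansions.}
For small $\delta>0$, call $\bk$ \emph{central} if $|y|\le\delta\sqrt m$. We write $o_\delta$ for quantities which tend to $0$, uniformly over central $\bk$, as $N\to\infty$ and then $\delta\to0$. By \eqref{dphi}, \eqref{ensembles} and \eqref{homog}, for $|k_i-k_i^*|\le\delta m+1$ we have
\begin{equation}\label{zetaexp}
\log\frac{\zeta_i(k_i)}{\varphi_*}=(1+o_\delta)\frac{k_i-k_i^*}{m\sigma^2}+O(1/n),
\qquad\zeta_i(k_i+1)-\zeta_i(k_i)=O(1/n).
\end{equation}
Also, $\log\zeta_i(l)-\log\Phi(l/m)$ is bounded for $1\le l\le r$, and it tends to $0$ uniformly when $l/m$ is bounded away from $0$. Now $\pi(\bk)$ is proportional to $\prod_i\prod_{l\le k_i}\varphi_*/\zeta_i(l)$. Summing logarithms from $\lfloor k_i^*\rfloor$ to $k_i$, we find a constant $A_N$ such that
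\begin{equation}\label{piexp}
-\log\pi(\bk)-A_N=
\begin{cases}
n\big(\int J(a)+o(1)\big)&\text{uniformly in }\bk,\\[2pt]
(1+o_\delta)\dfrac{|y|^2}{2\sigma^2}+O\Big(\dfrac{1+|y|}{\sqrt n}\Big)&\text{for central }\bk.
\end{cases}
\end{equation}
For noncentral $\bk$, both $\int J(a)$ and $\cQ(a)$ are bounded below by a positive constant depending on $\delta$. Summing over $\bk$ therefore shows that $A_N-\frac{K-1}2\log m$ converges. Consequently $y$ obeys a local limit theorem, uniformly on compact sets. The limit law $\Gamma$ is the centred Gaussian measure on $\mathbb H$ with covariance $\sigma^2$ times the identity.

\smallskip\noindent
\textbf{Step 2: a defective inequality.}
Let $G$ be any real function and put $\psi=G\sqrt\pi$. For $|\bk|=r-1$ write $s_i=\sqrt{\zeta_i(k_i+1)}$ and $\psi_i=\psi(\bk+e_i)$. By \eqref{blockshift} and \eqref{markov}, $\cD(G)$ is the sum of the terms $n\lambda_{ij}(s_i\psi_i-s_j\psi_j)^2$. Expanding the squares gives
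\begin{equation}\label{ground}
\cD(G)=n\sum_{|\bk|=r-1}\sum_{i<j}\lambda_{ij}s_is_j(\psi_i-\psi_j)^2+\pi[\cV G^2],
\end{equation}
where, for $|\bk|=r$,
\[
\cV(\bk)=n\sum_{i\ne j}\lambda_{ij}\sqrt{\zeta_i(k_i)}\Big(\sqrt{\zeta_i(k_i)}-\sqrt{\zeta_j(k_j+1)}\Big).
\]
We use \eqref{homog}, \eqref{zetaexp} and the fact that $\cQ$ is positive definite on $\mathbb H$. They give
\[
\cV(\bk)=
\begin{cases}
n\big(\cQ(a)+o(1)\big)&\text{uniformly in }\bk,\\[2pt]
(1+o_\delta)\dfrac{Kv_0^2}{4\sigma^4}\,\cQ(y)+O(1)&\text{for central }\bk.
\end{cases}
\]
Compare this with \eqref{piexp}, using \eqref{hessian} for central $\bk$ and the definition of $\kappa_M$ for the others. We can then fix $\delta$ so small that, for all large $N$ and all $\bk$,
\begin{equation}\label{potential}
-\log\big(m^{(K-1)/2}\pi(\bk)\big)\le\kappa''\cV(\bk)+C,\qquad
\cV(\bk)\ge\frac{|y|^2}C-C .
\end{equation}
In particular, \eqref{ground} gives
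\begin{equation}\label{confine}
\pi[|y|^2G^2]\le C\big(\cD(G)+\pi[G^2]\big).
\end{equation}

Extend $\psi$ by zero to the lattice $\mathbb L=\{\bk\in\Z^K:\sum_ik_i=r\}$. Choose a spanning tree of the graph $\{\lambda_{ij}>0\}$. The vectors $e_i-e_j$ of its edges form a basis which identifies $\mathbb L$ with $\Z^{K-1}$. In these coordinates
\begin{equation}\label{kinetic}
m\,\cE_{\mathbb L}(\psi)\le C\big(\cD(G)+\pi[G^2]\big).
\end{equation}
Indeed, edges with two central endpoints are controlled by the first sum in \eqref{ground}, since $s_is_j\asymp1$ there and $\cV\ge-C$ everywhere. On every other edge $|y|\ge\delta\sqrt m/2$ at both ends, so \eqref{confine} applies.

Suppose that $\pi[G^2]=1$, and tile $\mathbb L$ by cubes of side $\ell=\lceil t\sqrt m\,\rceil$, where $t>0$ is small. On each cube apply the logarithmic Sobolev inequality for one simple random walk, which is a case of Theorem \ref{order}. The sum of $\psi^2$ over a cube is at most $1$, so
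\[
\sum_{\mathbb L}\psi^2\log(\ell^{K-1}\psi^2)\le C\ell^2\cE_{\mathbb L}(\psi).
\]
By \eqref{ground}, \eqref{potential} and \eqref{kinetic},
\[
H(G^2|\pi)=\sum\psi^2\log(\psi^2/\pi)\le(\kappa''+Ct^2)\cD(G)+C_t .
\]
We fix $t$ small and use homogeneity. For large $N$ and every real $G$ we obtain
\begin{equation}\label{defective}
H(G^2|\pi)\le\kappa'\cD(G)+C\pi[G^2].
\end{equation}

\smallskip\noindent
\textbf{Step 3: compactness.}
For fixed $L$, the set $\{|y|\le L\}$ lies in a cube of $\mathbb L$ with side of order $\sqrt m$. On this cube $\pi$ is of order $m^{-(K-1)/2}$, and each lattice edge has a weight of order $m\pi$ in $\cD$. Let $h$ be $G$ minus its average over the cube. By \eqref{sobolev} and \eqref{confine},
\[
\pi[h^2]\le C_L\cD(G)+CL^{-2}\big(\cD(G)+\pi[h^2]\big).
\]
Taking $L$ large gives $\pi[G;G]\le C\cD(G)$.

Now take $G_N\ge0$ with $\cD(G_N)=1$, along a subsequence on which $H(G_N^2|\pi)$ tends to the upper limit in the statement. Fix a new parameter $t\in(0,1)$, and put
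\[
\alpha=\alpha_N=(\pi[G_N^2]+t)^{1/2},\qquad h_N=G_N-\alpha .
\]
We have $0\le\alpha-\pi[G_N]\le(\pi[G_N;G_N]+t)^{1/2}$. The variance bound and \eqref{confine} therefore give
\begin{equation}\label{tight}
\pi[(1+|y|^2)h_N^2]\le C .
\end{equation}

Regard $h_N$ as a function of $y\in\mathbb H$ which is constant on lattice cells. Its difference quotients are bounded in $L^2_{\rm loc}$. We apply the Kolmogorov--Riesz theorem and \eqref{sobolev}. Along a further subsequence, $h_N$ converges in $L^p_{\rm loc}$, for some $p>2$, to a function $h\in H^1_{\rm loc}(\mathbb H)$, and the difference quotients converge weakly in $L^2_{\rm loc}$. By \eqref{tight} and Step 1, $\pi[h_N]\to\Gamma[h]$ and $\pi[h_N^2]\to\Gamma[h^2]$.

Let $\cD^L$ be the part of $\cD$ which comes from transitions with both ends in $\{|y|\le L\}$. Put $\cD_\infty=Kv_0^2\,\Gamma[\cQ(\nabla h)]$, where the gradient is taken in $\mathbb H$. By \eqref{blockshift}, the local limit theorem and weak lower semicontinuity,
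\begin{equation}\label{lsc}
\cD_\infty\le\lim_{L\to\infty}\liminf_{N\to\infty}\cD^L(h_N)\le1 .
\end{equation}

\smallskip\noindent
\textbf{Step 4: removing the defect.}
Define
\[
F_\alpha(s)=(\alpha+s)^2\log\frac{(\alpha+s)^2}{\alpha^2}-(\alpha+s)^2+\alpha^2\ge0 .
\]
For any probability measure $\mathsf P$ and any function $f$,
\begin{equation}\label{Fent}
0\le\mathsf P[F_\alpha(f)]-H((\alpha+f)^2|\mathsf P)\le\alpha^{-2}\big(\mathsf P[(\alpha+f)^2]-\alpha^2\big)^2 .
\end{equation}
Since $F_\alpha(s)=\alpha^2F_1(s/\alpha)$, we have, uniformly in $\alpha\ge\sqrt t$,
\begin{equation}\label{Fgrowth}
|F_\alpha'(s)|\le C_t(|s|+|s|^{p-1}),\qquad
F_\alpha(s)\le(1+t)s^2\log_+s^2+C_ts^2 .
\end{equation}
By \eqref{Fent}, $H(G_N^2|\pi)\le\pi[F_\alpha(h_N)]$. We split this expectation at $|y|=2L$.

For the inner part, the first bound in \eqref{Fgrowth} and the convergence in $L^p_{\rm loc}$ give
\[
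\pi[F_\alpha(h_N)\,\ind(|y|\le2L)]\le\Gamma[F_\alpha(h)]+o(1).
\]
The Gaussian logarithmic Sobolev inequality $H(f^2|\Gamma)\le2\sigma^2\Gamma[|\nabla f|^2]$ (see \cite{BGL}) and \eqref{hessian} give $H((\alpha+h)^2|\Gamma)\le\kappa_M\cD_\infty$. Also $\Gamma[(\alpha+h)^2]-\alpha^2=-t+o(\alpha)$. Hence, by \eqref{Fent},
\begin{equation}\label{inner}
\pi[F_\alpha(h_N)\,\ind(|y|\le2L)]\le\kappa_M\cD_\infty+t+o(1).
\end{equation}

For the outer part put $w=\chi h_N$, where $\chi=\min(1,(|y|/L-1)_+)$. By \eqref{tight}, $\pi[w^2]\le C/L^2$. For large $L$ this is at most $1$, and then
$\pi[w^2\log_+w^2]\le H(w^2|\pi)+\pi[w^2]$.
A transition from $\bk$ changes $\chi$ by at most $C/(L\sqrt m)$, and has weight at most $Cn\pi(\bk)$ in $\cD$. Therefore
\[
\cD(w)^{1/2}\le\big(1-\cD^L(h_N)\big)^{1/2}+C/L .
\]
The second bound in \eqref{Fgrowth} and \eqref{defective} now yield
\begin{equation}\label{outer}
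\pi[F_\alpha(h_N)\,\ind(|y|>2L)]\le(1+t)\kappa'\big(1-\cD^L(h_N)\big)+C_t/L .
\end{equation}

Add \eqref{inner} and \eqref{outer}. Let $N\to\infty$ and then $L\to\infty$. By \eqref{lsc},
\[
\lim H(G_N^2|\pi)\le\kappa_M\cD_\infty+t+(1+t)\kappa'(1-\cD_\infty)\le t+(1+t)\kappa' .
\]
Since $t>0$ and $\kappa'>\kappa_M$ were arbitrary, the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{limit}}
Inequality \eqref{decomp}, Lemma \ref{blocks} and Proposition \ref{finite} give
\[
\limsup_{N\to\infty}N^{-2}\CLS(\Lambda_N,r_N)\le(1+C\sqrt\epsilon)\,\kappa_M+CM^{d(1-\gamma)-2}.
\]
The exponent of $M$ is negative. Let $M\to\infty$, using Lemma \ref{kappaM}, and then let $\epsilon\to0$. This shows that the upper limit is at most $\kappa$. Proposition \ref{liminf} supplies the matching lower bound. \qed

\begin{rem}\label{strict}
The two sides of \eqref{linear} can be far apart, even for homogeneous increasing rates with $\gamma=1$. Given $A>1$ and $\delta>0$, choose a smooth function $\vartheta$ with
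\[
\vartheta(0)=0,\qquad1\le\vartheta'\le A,\qquad\vartheta'(1)=A,\qquad\vartheta(s)\le s+\delta .
\]
Consider the rates $c(k)=\rho\,\vartheta(k/\rho)$ at density $\rho$. They satisfy our hypotheses with $a_1=A$ and $a_2=k_0=1$.

We have $u\le\Phi(u)\le u+\delta\rho$. Test $\kappa$ with the admissible multiple of $v=2+\cos\pi x_1$. As $\delta\to0$, the quotient tends to its value for independent particles, uniformly in $A$ and $\rho$. That value is a positive absolute constant. So for small $\delta$, $\kappa(\rho)$ is bounded below independently of $A$ and $\rho$.

On the other hand, let $\mu$ be the one site measure of mean $\rho$. Then $\Phi(\rho)=\mu[\eta_x;c(\eta_x)]$, and therefore
\[
\Phi'(\rho)=\frac{\mu\big[\tau(\eta_x)\{c(\eta_x+1)-c(\eta_x)\}\big]}{\mu[\tau(\eta_x)]}.
\]
As $\rho\to\infty$, we have $\tau\asymp\rho$ by Lemma \ref{tau}, and $\eta_x/\rho\to1$ in probability. Hence $\Phi'(\rho)\to A$. The right side of \eqref{linear} thus tends to $2/(\pi^2A)$, which is as small as we please.
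\end{rem}

\end{document}
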